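\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\bE}{\mathbb{E}}
\allowdisplaybreaks

\title{A Short Convergence Proof for Subspace Federated Learning on Heterogeneous Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the nonconvex convergence theorem of Zhang, Fan, Xu, and Yuan for FedSub, a federated algorithm that trains in random subspaces and corrects client drift with dual variables. We measure the drift in a single root-mean-square norm, taken over all rounds and clients. In this norm, the triangle inequality bounds the drift by half of itself plus explicit terms, and the usual descent inequality finishes the proof. No Lyapunov function is built and no recursive inequality is unrolled. The argument yields the full theorem, with explicit constants, a wider range of step sizes, and a smaller projection error.
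\end{abstract}

\section{Introduction}

In federated learning (FL), clients train a common model by alternating local gradient steps with averaging at a server \cite{fedavg}. For large models this is costly in bandwidth and memory, and when the data are heterogeneous the local models also drift apart \cite{scaffold}. The FedSub algorithm of Zhang, Fan, Xu, and Yuan \cite{fedsub} treats both problems. It confines each round to a random low-dimensional subspace and keeps a drift correction in that subspace.

The main theorem of \cite{fedsub} bounds the average squared gradient norm of FedSub for smooth nonconvex losses. Its proof has three stages. A recursion over the local steps bounds the drift by the error of the correction. A recursion over the rounds bounds that error. A Lyapunov function then couples the error with the objective value, and eight inequalities on the step size are needed to balance the coefficients.

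Both recursions express the same fact: the drift is the step size times gradient errors, and these errors come in part from earlier drift. A norm that covers the whole run does not distinguish earlier drift from current drift, so in such a norm the two recursions become one scalar inequality. This observation is the basis of our proof.

\subsection{Contributions}
We reprove \cite[Theorem~1]{fedsub} directly from the update rules, without using any lemma of \cite{fedsub} or any other convergence result. Table~\ref{tab} compares the two proofs.

(i) The analysis consists of an identity for the local displacements, one lemma, and the descent inequality. It uses one condition on the step size.

(ii) The theorem is obtained at full strength. This includes different ranks in different layers, the speedup in the number of clients, and the full-space case, in which no gradient bound is needed.

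(iii) The same computation gives a sharper, explicit bound. Its step-size condition does not involve the number of clients, and its projection error is of second order in the step size.

\begin{table}[htbp]
\centering
\caption{The two proofs. The last two rows refer to the step sizes of Theorem~\ref{thm-main} and omit constants.}
\label{tab}
\begin{tabular}{lcc}
\toprule
 & Proof in \cite{fedsub} & This paper\\
\midrule
lemmas & 3 & 1\\
recursive inequalities & over local steps and over rounds & none\\
quantity that is telescoped & Lyapunov function & $f$ itself\\
step-size inequalities to satisfy & 8 & 1\\
factor of $\eta\sigma^2/(nb)$ & $\theta_r^2\theta_m^3$ & $\theta_m$\\
factor of $\eta\tau B_g^2/n$ & $\theta_r^2\theta_m^2(\theta_m-1)$ & $(\theta_m-1)/\theta_m$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}
Three lines of work bear on this paper.

\subsubsection{Full-Space Federated Learning}
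Scaffold \cite{scaffold} corrects the drift of FedAvg \cite{fedavg} with control variates. Its analysis bounds the drift and the lag of the control variates separately and combines them in a potential function. The proof in \cite{fedsub} has the same structure. With identity projections, FedSub produces the iterates of Scaffold with full participation, unit server step size, and zero initial controls \cite[Proposition~1]{fedsub}.

\subsubsection{Subspace Learning}
The random projections of FedSub come from single-machine training \cite{golore,rso}. Among later federated methods, SSF \cite{ssf} stores full-dimensional control variates, while FedSLoP \cite{fedslop} uses projected momentum without control variates. Their guarantees concern these different algorithms. For FedSub itself, the only earlier proof we know is that of \cite{fedsub}. From it we take the elimination of the dual variables, the moment formulas for the projections, and the splitting of the correction error into staleness, projection error, and gradient error. All three are rederived below. Our contribution is the way the resulting terms are estimated.

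\subsubsection{Small-Gain Arguments}
Bounding a norm of a whole error sequence by a fraction of itself is the small-gain idea of control theory. Nedi\'c, Olshevsky, and Shi \cite{diging} applied it to gradient tracking, and errors accumulated over the horizon are used for related methods in \cite{augdgm,xin}. A self-bounding argument also drives a recent analysis of local SGD \cite{patel}. We apply this known idea to one quantity, chosen so that it absorbs the feedback within a round and between rounds at once.

{\bf Notation.}
We follow \cite{fedsub}. A model $x=\{x_l\}_{l=1}^L$ has layers $x_l\in\mathbb{R}^{m_l\times d_l}$, with $\|x\|^2=\sum_l\|x_l\|_F^2$ and the associated inner product. Layer $l$ has subspace dimension $1\le r_l\le m_l$. Products and transposes act layer by layer, and $\frac rm$ multiplies layer $l$ by $r_l/m_l$. Let $\theta_m=\max_l m_l/r_l$, $\theta_r=\max_l r_l/m_l$, and $\kappa=\sqrt{\theta_r}\,\theta_m$. Then
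\begin{equation}\label{eq-theta}
\theta_r\le 1\le\theta_r\theta_m,\qquad \kappa\ge1 .
\end{equation}
A bar denotes the average over the $n$ clients, $\bar v=\frac1n\sum_{i=1}^n v_i$. \emph{Centering} means replacing $v_i$ by $v_i-\bar v$.

\section{Preliminary}

\subsection{Problem Formulation}
Client $i$ has a differentiable loss $f_i$, and the goal is to minimize $f=\frac1n\sum_{i=1}^n f_i$. As in \cite{fedsub}, the value $f^\star=\inf f$ is finite. For a given initial model $x^0$, put
\[
\Delta=f(x^0)-f^\star,\qquad
\zeta_0^2=\frac1n\sum_{i=1}^n\|\nabla f_i(x^0)-\nabla f(x^0)\|^2 .
\]

\subsection{Subspace Projection}
In round $k$, all clients share random matrices $P^k=\{P^k_l\}_{l=1}^L$ with $P_l^k\in\mathbb{R}^{m_l\times r_l}$.

\begin{assumption}\label{asm-p}
Each $P^k$ is independent of the projections and mini-batches of the earlier rounds. Moreover, $(P^k)^TP^k=\frac mr I$ and $\bE[P^k(P^k)^T]=I$.
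\end{assumption}

Write $Q^k=P^k(P^k)^T$ and $\Pi^k=\frac rm Q^k$. Since $(Q^k)^2=\frac mr Q^k$, the map $\Pi^k$ is an orthogonal projector. Hence, for every $v$,
\begin{equation}\label{eq-path}
\|\Pi^k v\|\le\|v\|,\qquad \|Q^kv\|\le\theta_m\|v\| .
\end{equation}
We also have $\bE[\Pi^k]=\frac rm I$ and $\bE[(I-Q^k)^2]=(\frac mr-1)I$. Hence, for $v$ independent of $P^k$,
\begin{equation}\label{eq-mean}
\theta_m^{-1}\,\bE\|v\|^2\le\bE\|\Pi^kv\|^2\le\theta_r\,\bE\|v\|^2,
\qquad
\bE\|(I-Q^k)v\|^2\le(\theta_m-1)\,\bE\|v\|^2 .
\end{equation}

\section{Algorithm}

\subsection{The FedSub Updates}
FedSub \cite[Algorithm~1]{fedsub} runs $K$ rounds of $\tau$ local steps with step size $\eta>0$. It starts from $x^0$ and $\Lambda_i^0=0$. Round $k$ sets $B_i^{k,0}=0$ and computes
\begin{subequations}
\begin{align}
B_i^{k,t+1}&=B_i^{k,t}-\eta\,\frac rm (P^k)^T\hat\nabla f_i(x^k+P^kB_i^{k,t})-\frac1\tau\Lambda_i^k,\qquad 0\le t<\tau,\label{eq-B}\\
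\Lambda_i^{k+1}&=(P^{k+1})^TP^k\big(\Lambda_i^k+B_i^{k,\tau}-\bar B^{k,\tau}\big),\label{eq-Lam}\\
x^{k+1}&=x^k+P^k\bar B^{k,\tau},\label{eq-x}
\end{align}
\end{subequations}
where $\hat\nabla f_i$ is a stochastic gradient on a fresh mini-batch of size $b$. We write $h=\eta\tau$ for the step size of a whole round.

\subsection{An Identity for the Client Drift}
For $0\le t\le\tau$, define the drift, the accumulated gradient error, and the heterogeneity by
\[
u_i^{k,t}=P^kB_i^{k,t},\qquad
e_i^{k,t}=\frac1\tau\sum_{s=0}^{t-1}\big(\hat\nabla f_i(x^k+u_i^{k,s})-\nabla f_i(x^k)\big),\qquad
\delta_i^k=\nabla f_i(x^k)-\nabla f(x^k).
\]
Appendix~\ref{app-dual} sums the local steps and eliminates $\Lambda_i^k$ to obtain
\begin{align}
x^{k+1}-x^k=\bar u^{k,\tau}&=-h\,\Pi^k\big(\nabla f(x^k)+\bar e^{k,\tau}\big),\label{eq-server}\\
u_i^{k,t}&=-h\,\Pi^k\Big(\frac t\tau\big(\nabla f(x^k)+w_i^k\big)+e_i^{k,t}\Big).\label{eq-client}
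\end{align}
Here $w_i^k$ is the part of the heterogeneity that the dual variable fails to cancel:
\begin{equation}\label{eq-w}
w_i^0=\delta_i^0,\qquad
w_i^{k+1}=(\delta_i^{k+1}-\delta_i^k)+(I-Q^k)\delta_i^k-Q^k\big(e_i^{k,\tau}-\bar e^{k,\tau}\big).
\end{equation}
The variables $x^k$, $\delta_i^k$, and $w_i^k$ depend only on $P^0,\dots,P^{k-1}$ and the mini-batches of rounds $0,\dots,k-1$. They are therefore independent of $P^k$.

\section{Analysis}
The remaining hypotheses are also those of \cite{fedsub}.

\begin{assumption}\label{asm-smooth}
Every gradient $\nabla f_i$ is Lipschitz with constant $L_f>0$.
\end{assumption}

\begin{assumption}\label{asm-noise}
Condition on everything drawn before a local step, including the current $P^k$. Then the errors $\hat\nabla f_i-\nabla f_i$ of the $n$ clients at that step are independent, have mean zero, and have second moment at most $\sigma^2/b$.
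\end{assumption}

\begin{assumption}\label{asm-Bg}
For some constant $B_g$, every iterate satisfies $\frac1n\sum_{i=1}^n\|\nabla f_i(x^k)\|^2\le B_g^2$.
\end{assumption}

Assumptions~\ref{asm-p} and~\ref{asm-noise} spell out the unbiased, independent sampling that \cite{fedsub} uses in its proof. The result to be reproved is the following.

\begin{theorem}[{\cite[Theorem~1]{fedsub}}]\label{thm-main}
Let Assumptions~\ref{asm-p}--\ref{asm-Bg} hold, and let
\begin{equation}\label{eq-step-main}
\eta\le\frac{c}{\theta_r\theta_m^2L_f^2n\tau}
\end{equation}
for a sufficiently small constant $c>0$; any $c\le L_f/8$ will do. Then
\begin{equation}\label{eq-main}
\frac1K\sum_{k=0}^{K-1}\bE\|\nabla f(x^k)\|^2
\le\mathcal O\Big(\frac{\theta_m}{K\tau\eta}+\eta\,\theta_r^2\theta_m^3\frac{\sigma^2}{nb}
+\eta\tau\,\theta_r^2\theta_m^2(\theta_m-1)\frac{B_g^2}{n}\Big).
\end{equation}
If in addition $\eta=\gamma\sqrt{n/(K\tau)}$ for a constant $\gamma>0$, then
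\begin{equation}\label{eq-rate}
\frac1K\sum_{k=0}^{K-1}\bE\|\nabla f(x^k)\|^2
\le\mathcal O\Big(\frac{\theta_m}{\sqrt{K\tau n}}+\frac{\theta_r^2\theta_m^3}{\sqrt{K\tau n}}\frac{\sigma^2}{b}
+\frac{\sqrt\tau\,\theta_r^2\theta_m^2(\theta_m-1)}{\sqrt{Kn}}B_g^2\Big).
\end{equation}
The hidden constants depend only on $L_f$, $\Delta$, $\zeta_0$, and, in \eqref{eq-rate}, on $\gamma$.
\end{theorem}

It follows by substitution from an explicit bound.

\begin{theorem}\label{thm-explicit}
Let Assumptions~\ref{asm-p}--\ref{asm-noise} hold, and let
\begin{equation}\label{eq-step}
\kappa L_f\eta\tau\le\tfrac18 .
\end{equation}
Put $\zeta^2=\frac1{Kn}\sum_{k=0}^{K-1}\sum_{i=1}^n\bE\|\delta_i^k\|^2$ and
$V=\theta_m^2\frac{\sigma^2}{b\tau}+(\theta_m-1)\zeta^2+\frac{\zeta_0^2}{K}$. Then
\begin{equation}\label{eq-explicit}
\frac1K\sum_{k=0}^{K-1}\bE\|\nabla f(x^k)\|^2
\le\theta_m\Big(\frac{4\Delta}{K\tau\eta}+6L_f\eta\frac{\sigma^2}{nb}+240\,\theta_rL_f^2\eta^2\tau^2\,V\Big).
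\end{equation}
\end{theorem}

\begin{proof}
Appendix~\ref{app-explicit} proves Theorem~\ref{thm-explicit}, and Appendix~\ref{app-main} deduces Theorem~\ref{thm-main}.
\end{proof}

Theorem~\ref{thm-explicit} adds three things to Theorem~\ref{thm-main}.
\textbf{(i)} Condition \eqref{eq-step} is free of $n$. The factor $n$ in \eqref{eq-step-main} serves only to bound the terms of order $\eta^2$ by terms of order $\eta/n$.
\textbf{(ii)} The projection error involves only the average heterogeneity $\zeta^2$, which is at most $B_g^2$ under Assumption~\ref{asm-Bg}, and it is of order $\eta^2$. For $\eta\propto K^{-1/2}$ it thus decays as $1/K$, compared with $1/\sqrt K$ in \eqref{eq-rate}.
\textbf{(iii)} For $P^k=I$ the term in $\zeta$ vanishes, and \eqref{eq-explicit} is a guarantee for Scaffold that needs no bound on the heterogeneity along the run.

\begin{remark}
The constants are left implicit in \cite{fedsub}, and the way we fix them does not weaken the theorem.

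First, $c$ must be restricted in terms of $L_f$. Take $n=\tau=1$, $P^k=I$, $\sigma=0$, $f(x)=\frac{L_f}{2}\|x\|^2$, and $x^0\ne0$. The value $c=2L_f$ would allow $\eta=2/L_f$, for which $x^k=(-1)^kx^0$ and \eqref{eq-main} fails. Our proof works for every $c$ as long as \eqref{eq-step} holds. The proof of \cite[Lemma~1]{fedsub} imposes $8\eta^2\theta_r^2\theta_m^3(t+1)L_f^2\le1/(8\tau)$, which at $t=\tau-1$ implies \eqref{eq-step}.

Second, the step size in \eqref{eq-rate} must have the exact order stated, since the iterates stop moving as $\eta\to0$.

Third, the first term of the bound in \cite{fedsub} hides the initial value of its Lyapunov function,
\[
\bE[\Omega^0]=\Delta+\frac{h^2}{n^2}\sum_{i=1}^n\bE\Big\|\frac rm(P^0)^T\delta_i^0\Big\|^2\ge\Delta+\frac{h^2\zeta_0^2}{\theta_m^2n}.
\]
Our constant $C_0$ in \eqref{eq-final} is at most $\max\{4,240c\}\,\bE[\Omega^0]$, so it brings no new dependence on the initial point.
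\end{remark}

\section{Conclusions}
Once the drift of FedSub is measured over the whole run, its convergence follows from the triangle inequality and the descent inequality. This recovers the theorem of \cite{fedsub} and sharpens its step-size condition and projection error. Like that theorem, our proof assumes full participation and a fresh subspace in every round. It would be useful to extend the argument to sampled clients and to subspaces that are reused for several rounds.

\section{Appendix}

\subsection{Eliminating the Dual Variables}\label{app-dual}
Multiply \eqref{eq-B} by $P^k$ and sum over the first $t$ steps:
\begin{equation}\label{eq-sum}
u_i^{k,t}+\frac t\tau P^k\Lambda_i^k=-h\,\Pi^k\Big(\frac t\tau\nabla f_i(x^k)+e_i^{k,t}\Big).
\end{equation}
Averaging \eqref{eq-Lam} over $i$ shows that $\bar\Lambda^k=0$ for all $k$. So the average of \eqref{eq-sum} at $t=\tau$, together with \eqref{eq-x}, gives \eqref{eq-server}. Now insert \eqref{eq-sum} at $t=\tau$ and \eqref{eq-server} into \eqref{eq-Lam}:
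\[
P^{k+1}\Lambda_i^{k+1}
=Q^{k+1}\big(P^k\Lambda_i^k+u_i^{k,\tau}-\bar u^{k,\tau}\big)
=-h\,Q^{k+1}\Pi^k\big(\delta_i^k+e_i^{k,\tau}-\bar e^{k,\tau}\big).
\]
Since $Q^{k+1}\Pi^k=\frac rmQ^{k+1}Q^k=\Pi^{k+1}Q^k$, the right side equals $h\Pi^{k+1}(w_i^{k+1}-\delta_i^{k+1})$ by \eqref{eq-w}. Thus $P^k\Lambda_i^k=h\Pi^k(w_i^k-\delta_i^k)$ for $k\ge1$, and for $k=0$ both sides vanish. Substituting this into \eqref{eq-sum} gives \eqref{eq-client}.

\subsection{Proof of Theorem~\ref{thm-explicit}}\label{app-explicit}
For a random array $v=(v_i^k)$, define the norm
\[
\|v\|_K=\Big(\frac1{Kn}\sum_{k=0}^{K-1}\sum_{i=1}^n\bE\|v_i^k\|^2\Big)^{1/2}.
\]
A sequence without a client index is regarded as constant in $i$. Neither averaging nor centering increases this norm, because $\|v\|_K^2=\|\bar v\|_K^2+\|v-\bar v\|_K^2$. We write $u^t$ for the array $(u_i^{k,t})_{k,i}$, and likewise for other variables. Set
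\[
U=\max_{0\le t\le\tau}\|u^t\|_K,\qquad
G=\big\|\big(\Pi^k\nabla f(x^k)\big)_k\big\|_K,\qquad
\nu=\frac{\sigma}{\sqrt{b\tau}} .
\]
The projections are bounded, the gradients are Lipschitz, and the noise has finite variance, so by induction all iterates are square integrable. Hence $U$, $G$, $\zeta=\|\delta\|_K$, and $\bE f(x^k)$ are finite.

Split the gradient error as $e_i^{k,t}=\beta_i^{k,t}+\xi_i^{k,t}$, where
\[
\beta_i^{k,t}=\frac1\tau\sum_{s=0}^{t-1}\big(\nabla f_i(x^k+u_i^{k,s})-\nabla f_i(x^k)\big),\qquad
\xi_i^{k,t}=\frac1\tau\sum_{s=0}^{t-1}\big(\hat\nabla f_i-\nabla f_i\big)(x^k+u_i^{k,s}).
\]
By Assumption~\ref{asm-smooth}, each summand of $\beta^t$ has norm at most $L_f\|u^s\|_K$. By Assumption~\ref{asm-noise}, the sampling errors for distinct pairs $(i,s)$ are orthogonal in mean square. Therefore, for all $t\le\tau$,
\begin{equation}\label{eq-err}
\|\beta^t\|_K\le L_fU,\qquad \|\xi^t\|_K\le\nu,\qquad \|\bar\xi^{\,t}\|_K\le\nu/\sqrt n .
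\end{equation}

\begin{lemma}\label{lem}
Under the hypotheses of Theorem~\ref{thm-explicit}, $U^2\le8h^2(G^2+6\theta_rV)$.
\end{lemma}

\begin{proof}
Round $0$ contributes $\zeta_0/\sqrt K$ to $\|w\|_K$. For the other rounds, we bound the three terms of \eqref{eq-w} over the full range $0\le k<K$. The first term is the centering of $\nabla f_i(x^{k+1})-\nabla f_i(x^k)$, so by \eqref{eq-server} its norm is at most $L_f\|\bar u^\tau\|_K\le L_fU$. The second is bounded by \eqref{eq-mean}, and the third by \eqref{eq-path} and \eqref{eq-err}. The triangle inequality gives
\[
\|w\|_K\le\frac{\zeta_0}{\sqrt K}+L_fU+\sqrt{\theta_m-1}\,\zeta+\theta_m(L_fU+\nu).
\]
Next take norms in \eqref{eq-client} and maximize over $t$. We use \eqref{eq-mean} for $w_i^k$, which is independent of $P^k$, and \eqref{eq-path} for $e_i^{k,t}$, which need not be:
\begin{align*}
U&\le h\big(G+\sqrt{\theta_r}\,\|w\|_K+L_fU+\nu\big)\\
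&\le3\kappa L_fh\,U+hG+h\sqrt{\theta_r}\Big(2\theta_m\nu+\sqrt{\theta_m-1}\,\zeta+\frac{\zeta_0}{\sqrt K}\Big)\\
&\le\tfrac12U+h\big(G+\sqrt{6\theta_rV}\big).
\end{align*}
The second line uses $\sqrt{\theta_r}\le1\le\kappa=\sqrt{\theta_r}\,\theta_m$. The third uses \eqref{eq-step} and the Cauchy--Schwarz inequality with the weights $(2,1,1)$. Subtract $U/2$ and square.
\end{proof}

It remains to apply the descent inequality. Since $\nabla f$ is $L_f$-Lipschitz and $\Pi^k$ is an orthogonal projector, \eqref{eq-server} gives
\[
f(x^{k+1})\le f(x^k)-h\|\Pi^k\nabla f(x^k)\|^2
-h\big\langle\Pi^k\nabla f(x^k),\,\bar\beta^{k,\tau}+\bar\xi^{k,\tau}\big\rangle
+\frac{L_f}{2}\|\bar u^{k,\tau}\|^2 .
\]
The inner product with $\bar\xi^{k,\tau}$ has mean zero, because $x^k$ and $P^k$ are fixed before the mini-batches of round $k$ are drawn. Moreover, $\|\bar u^\tau\|_K\le h(G+L_fU+\nu/\sqrt n)$ by \eqref{eq-server} and \eqref{eq-err}. Take expectations, sum over $k$, divide by $Kh$, and apply Cauchy--Schwarz to the term in $\bar\beta^{k,\tau}$:
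\begin{align*}
G^2&\le\frac{\Delta}{Kh}+L_fUG+\frac{L_fh}{2}\Big(G+L_fU+\frac{\nu}{\sqrt n}\Big)^2\\
&\le\frac{\Delta}{Kh}+\frac12G^2+\frac54L_f^2U^2+\frac{3L_fh\nu^2}{2n}.
\end{align*}
In the second line we used $L_fUG\le\frac14G^2+L_f^2U^2$, the inequality $(a_1+a_2+a_3)^2\le3\sum_j a_j^2$, and $L_fh\le\frac18$. By Lemma~\ref{lem} and $10L_f^2h^2\le\frac14$, we have $\frac54L_f^2U^2\le\frac14G^2+60\,\theta_rL_f^2h^2V$. Hence
\[
G^2\le\frac{4\Delta}{Kh}+\frac{6L_fh\nu^2}{n}+240\,\theta_rL_f^2h^2V .
\]
By \eqref{eq-mean}, the left side of \eqref{eq-explicit} is at most $\theta_mG^2$. Since $h\nu^2=\eta\sigma^2/b$, this proves \eqref{eq-explicit}. \qed

\subsection{Proof of Theorem~\ref{thm-main}}\label{app-main}
Condition \eqref{eq-step-main} gives $\kappa L_fh\le c/(\kappa L_fn)\le\frac18$, so Theorem~\ref{thm-explicit} applies. It also gives $\theta_r\theta_mL_f^2h\le c/(\theta_mn)$. Since $\delta_i^k$ is the centering of $\nabla f_i(x^k)$, Assumption~\ref{asm-Bg} gives $\zeta^2\le B_g^2$. With these two bounds, \eqref{eq-explicit} becomes
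\begin{equation}\label{eq-final}
\frac1K\sum_{k=0}^{K-1}\bE\|\nabla f(x^k)\|^2
\le\frac{C_0\,\theta_m}{K\tau\eta}+(6L_f+240c)\,\eta\,\theta_m\frac{\sigma^2}{nb}
+240c\,\eta\tau\,\frac{\theta_m-1}{\theta_m}\,\frac{B_g^2}{n},
\end{equation}
where
\[
C_0=4\Delta+\frac{240c\,h^2\zeta_0^2}{\theta_m^2n}\le4\Delta+\frac{4c\,\zeta_0^2}{L_f^2}.
\]
By \eqref{eq-theta}, $\theta_m\le\theta_r^2\theta_m^3$ and $1/\theta_m\le\theta_r^2\theta_m^2$, so \eqref{eq-final} implies \eqref{eq-main}. Setting $\eta=\gamma\sqrt{n/(K\tau)}$ in \eqref{eq-main} gives \eqref{eq-rate}. \qed

\end{document}
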